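# Finite statistics of optimal size for sequential transmission over broadcast channels with nested feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— A finite Markov source is sent in real time to $K$ receivers over a finite memoryless broadcast channel with nested feedback. For two receivers, Mahajan showed that an optimal code needs to remember only a belief and a belief about that belief. We replace beliefs by finite statistics whose size does not depend on the horizon, and we determine the worst-case price. Suppose the source transition matrix has rank $d+1\ge2$, distortions lie in $[0,1]$, and the $k$th statistic has $B_k$ bits. Then the excess distortion per symbol can be made at most a constant times
$$2^{-2B_1/d}+\frac1{B_2^{1+2/d}}+\frac1{B_3(\log B_3)^{2/d}}+\frac1{B_4(\log\log B_4)^{2/d}}+\cdots .$$
This holds at every horizon for ergodic sources, and up to a horizon-independent start-up cost for all others. The channel need not be degraded. For every $K$ and $d$, a single source and a single degraded channel show that each term has the best possible order, with periodic distortion functions chosen according to the memory size.

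## I. Problem formulation and main result

The source $S_1,S_2,\dots$ is a time-homogeneous Markov chain on a finite set $\mathcal S$ with transition matrix $P$. We put
$$d=\operatorname{rank}P-1$$
and assume $d\ge1$, since otherwise the source symbols are independent. The source is called *ergodic* if it has one recurrent class and that class is aperiodic.

A memoryless channel $Q(y_1,\dots,y_K\mid x)$ with finite alphabets connects the encoder to $K\ge2$ decoders. Write $Z_{k,t}=(Y_{k,t},\dots,Y_{K,t})$. Feedback is *nested*: after a unit delay, decoder $k$ learns $Z_{k,t}$ and the encoder learns all the outputs. A strategy therefore has the form
$$X_t=c_t(S^t,X^{t-1},Z_1^{t-1}),\qquad \hat S_{k,t}=g_{k,t}(Y_{k,t},Z_k^{t-1}).\tag{1}$$
The reproduction alphabets are finite, and the distortion functions $\rho_{k,t}$ take values in $[0,1]$. Over a horizon $T$, a strategy costs
$$J=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\rho_{k,t}(S_t,\hat S_{k,t}).$$
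Let $J^*$ be the minimum of $J$ over all strategies (1).

The model of Mahajan [1] is the case $K=2$, with $S_t=(U_t,V_t)$ and a physically degraded channel. His main theorem shows that $J^*$ is attained by a code that keeps two statistics: the inner decoder's belief about the source, and the outer decoder's belief about that belief. These live in fixed spaces. However, the second space is infinite dimensional, and the theorem gives no horizon-independent bound on the storage needed.

We keep the same layered architecture and require each statistic to be finite. A *$(B_1,\dots,B_K)$-strategy* has statistics $M_{k,t}$ with at most $2^{B_k}$ values and fixed initial values. With $\bar M_{k,t}=(M_{k,t},\dots,M_{K,t})$, it operates by
$$M_{k,t+1}=f_{k,t}(\bar M_{k,t},Z_{k,t}),\quad X_t=c_t(S_t,\bar M_{1,t}),\quad \hat S_{k,t}=g_{k,t}(Y_{k,t},\bar M_{k,t}).\tag{2}$$
Thus $B_k$ counts the bits that decoder $k$ keeps in addition to its copies of the statistics further out.

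*Problem 1:* Determine how close to $J^*$ a $(B_1,\dots,B_K)$-strategy can be guaranteed to come, uniformly over the horizon and the distortion functions.

Let $\operatorname{lg}x=\log_2(1+x)$, and let $\operatorname{lg}^{(j)}$ be its $j$th iterate, with $\operatorname{lg}^{(0)}x=x$. Define
$$\varepsilon_1(B)=2^{-2B/d},\qquad \varepsilon_k(B)=\frac1{B\,(\operatorname{lg}^{(k-2)}B)^{2/d}}\quad(k\ge2).$$

*Theorem 1:* There is a constant $C$, depending only on $K$, $P$ and $Q$, with the following property. Let $B_1,\dots,B_K$ be positive integers and let $\varepsilon=\sum_k\varepsilon_k(B_k)$. For every initial law, horizon, choice of reproduction alphabets and choice of distortion functions, some $(B_1,\dots,B_K)$-strategy satisfies
$$J\le J^*+C\varepsilon T+C\log(1+1/\varepsilon).$$
If the source is ergodic, the last term can be omitted.

*Theorem 2:* For every $K\ge2$ and $d\ge1$ there are a source with a strictly positive transition matrix of rank $d+1$, a deterministic physically degraded channel, and a constant $c>0$ with the following property. For every $k\le K$ and every positive integer $B$, there are finite reproduction alphabets and distortion functions, periodic in $t$, such that for all $T$, every strategy (2) with $B_k\le B$ satisfies
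$$J\ge J^*+c\,\varepsilon_k(B)\,T-3 .$$
The other statistics may be arbitrarily large.

Together, the theorems show that the worst-case long-run excess distortion per symbol has order exactly $\sum_k\varepsilon_k(B_k)$. Unlike the theorem of [1], Theorem 1 allows a loss. Theorem 2 shows that finite statistics of horizon-independent size cannot avoid it.

In the two-receiver setting of [1], the memory that is necessary and sufficient in the worst case for a long-run excess $\varepsilon$ per symbol is
$$B_1=\frac d2\log_2\frac1\varepsilon+O(1),\qquad B_2=\Theta\big(\varepsilon^{-d/(d+2)}\big).$$
For a two-state source, $O(\varepsilon^{-1/3})$ bits therefore suffice. In general, the belief about a belief cannot be replaced by a bounded vector of fixed dimension stored to polynomial precision, because such a vector occupies only $O(\log(1/\varepsilon))$ bits.

Structural results for real-time coding go back to Witsenhausen [2] and Walrand and Varaiya [3]. The coordinator method used in [1] is developed in [4], and exact statistics for teams with nested information appear in [5], [6]. For one receiver, Wood, Linder and Yüksel [7] showed that restarting a code every $O(1/\varepsilon)$ steps loses at most $\varepsilon$ per symbol. Storing one period of outputs then gives a loss $O(1/B)$. This is the best earlier guarantee we know of that carries over to the outer decoders, and Theorem 1 improves its order at every level. Sliding-window codes for one receiver are studied in [8], and memory lower bounds for a single controller in [9].

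## II. Structural results

We start from an optimal strategy and modify it in four steps.

1. *Removing the encoder.* We describe the future cost in terms of the decoders alone.
2. *Finding short lists.* We show that the future behavior of each decoder can be taken from a short list at a small loss.
3. *Compressing the channel outputs.* Working from the outermost decoder inwards, we move each decoder to its list at regular intervals.
4. *Dropping ergodicity.* A short preamble handles reducible and periodic sources.

In this section $C$ denotes constants that depend only on $K$, $P$ and $Q$. Until Section II-D the source is ergodic.

### A. Removing the encoder

Run two independent copies of the source. Let $\tau<\infty$ be the largest, over their starting states, of the expected number of steps before they meet. Put $\Delta=K\tau$.

*Definition 1:* A *tail* $\gamma_k$ of decoder $k$ at time $t$ is a sequence of decoding rules for times $t,\dots,T$ that use only outputs produced from time $t$ onwards. Write $\Gamma_k=(\gamma_k,\dots,\gamma_K)$. Let $\alpha^{\Gamma_1}(s)$ be the least expected distortion over $t,\dots,T$ that an encoder can achieve with these tails when $S_t=s$.

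The dependence on $t$ is suppressed. Under any strategy, fixing $Z_k^{t-1}$ in the rules of decoder $k$ gives a tail. So the tails $\Gamma_k$ in force at time $t$ are a function of $Z_k^{t-1}$.

*Proposition 1:*

(a) Under any strategy, the expected distortion from time $t$ onwards is at least $\mathbb E\,\alpha^{\Gamma_1}(S_t)$.

(b) For each $k$, let $\gamma_k'$ be a tail chosen as a function of $Z_k^{t-1}$. Some strategy agrees with the given one before time $t$, uses these tails, and has expected distortion $\mathbb E\,\alpha^{\Gamma_1'}(S_t)$ from $t$ onwards.

(c) If the decoders have the form (2), an encoder of the form (2) is optimal for all initial source states.

(d) $|\alpha^{\Gamma_1}(s)-\alpha^{\Gamma_1}(s')|\le\Delta$ for all $s,s'$.

*Proof.* With the decoders fixed, the encoder faces a finite Markov decision problem with state $(S_t,Z_1^{t-1})$ and value $\alpha^{\Gamma_1}(S_t)$, as in [1], [2]. Randomization and further knowledge of the past do not lower this value. This gives (a) and (b). For (c), use the state $(S_t,\bar M_{1,t})$.

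Part (d) is the coupling argument of [7]. An encoder whose source starts at $s$ simulates a copy started at $s'$. The copy moves independently until it meets the source and follows the source afterwards. The encoder feeds the copy to the optimal encoder for $s'$. The true and simulated distortions differ by at most $K$ at each step before the meeting, and agree afterwards. □

We call the operation in (b) a *splice* at time $t$.

### B. Finding short lists of tails

Let $\mathcal D$ be the convex hull of the rows of $P$. For $t\ge2$, the law of $S_t$ given any function of $Z_1^{t-1}$ belongs to $\mathcal D$. Identify the affine hull of $\mathcal D$ isometrically with $\mathbb R^d$, placing the origin in $\mathcal D$. Then $\mathcal D\subset[-2,2]^d$. In the manner of [10], put
$$W^{\Gamma_2}(\xi)=\min_{\gamma_1}\sum_s\xi(s)\,\alpha^{(\gamma_1,\Gamma_2)}(s).$$
By Proposition 1(d), this is a minimum of affine functions whose gradients have norm at most $\Delta\sqrt{|\mathcal S|}$, and it varies by at most $\Delta$ on $\mathcal D$.

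*Proposition 2:* For every $\Gamma_2$ and $B\ge1$ there is a list of at most $2^B$ tails $\gamma_1$ such that restricting the minimum above to the list increases it by at most $C\varepsilon_1(B)$ on $\mathcal D$.

*Proof.* This is a form of Dudley's approximation argument [11]. For each $\xi\in\mathcal D$ choose a minimizing affine function $a_\xi$, with gradient $n_\xi$. Since $a_\xi(\xi')\ge a_{\xi'}(\xi')$,
$$a_{\xi'}(\xi)-a_\xi(\xi)\le\langle n_{\xi'}-n_\xi,\xi-\xi'\rangle\le\tfrac14\big\|(\xi-n_\xi)-(\xi'-n_{\xi'})\big\|^2 .$$
The points $\xi-n_\xi$ lie in a ball of radius $C$ in $\mathbb R^d$. Hence at most $2^B$ of them form a net of mesh $C2^{-B/d}$ for the rest. Take the corresponding tails. □

When an outer tail is changed, each decoder further in must adapt using only what it knows. The next definition measures the resulting loss.

*Definition 2:* Let $\operatorname{reg}_2(\Gamma_2',\Gamma_2)=\max_{\mathcal D}(W^{\Gamma_2'}-W^{\Gamma_2})$. For $k\ge3$, let
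$$\operatorname{reg}_k(\Gamma_k',\Gamma_k)=\max_{\gamma_{k-1}}\min_{\gamma_{k-1}'}\operatorname{reg}_{k-1}\big((\gamma_{k-1}',\Gamma_k'),(\gamma_{k-1},\Gamma_k)\big).$$

We use Bronshtein's theorem ([12, Theorem 6]; see also [13, Theorem 3.2]) in the following form. Consider the concave functions on a fixed cube in $\mathbb R^d$ with a fixed uniform bound and a fixed Lipschitz constant. For $0<\eta\le1$, they can be partitioned into at most $2^{C\eta^{-d/2}}$ cells of diameter at most $\eta$ in the supremum norm.

*Proposition 3:* Let $k\ge2$ and $L\ge1$, and fix $\Gamma_{k+1}$ (empty if $k=K$). There is a list of at most $2^L$ tails of decoder $k$ such that every $\gamma_k$ has a listed $\gamma_k'$ with
$$\operatorname{reg}_k\big((\gamma_k',\Gamma_{k+1}),(\gamma_k,\Gamma_{k+1})\big)\le C(\operatorname{lg}^{(k-2)}L)^{-2/d}.$$

*Proof.* Put $\beta(\Gamma_2)=W^{\Gamma_2}(0)$ and $\beta(\Gamma_k)=\min_{\gamma_{k-1}}\beta(\gamma_{k-1},\Gamma_k)$. Call $\beta(\gamma_{k-1},\Gamma_k)-\beta(\Gamma_k)$ the *offset* of $\gamma_{k-1}$. Choosing $\gamma_{k-1}'$ with offset zero gives, by induction on $k$,
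$$\operatorname{reg}_k(\Gamma_k',\Gamma_k)\le\beta(\Gamma_k')-\beta(\Gamma_k)+2\Delta.\tag{3}$$

Fix $\eta\in(0,1]$. The *type* of $\Gamma_2$ is the Bronshtein cell containing $W^{\Gamma_2}-\beta(\Gamma_2)$. For $k\ge3$, the type of $\Gamma_k$ is the set of pairs
$$\big(\text{type of }(\gamma_{k-1},\Gamma_k),\ \lfloor\text{offset}/\eta\rfloor\big)$$
over all $\gamma_{k-1}$ with offset at most $2\Delta$. We claim that if $\Gamma_k'$ and $\Gamma_k$ have the same type, then
$$\operatorname{reg}_k(\Gamma_k',\Gamma_k)\le\beta(\Gamma_k')-\beta(\Gamma_k)+(k-1)\eta.\tag{4}$$
This is immediate for $k=2$. For $k\ge3$, take any $\gamma_{k-1}$. If its offset exceeds $2\Delta$, choose $\gamma_{k-1}'$ with offset zero and apply (3) at level $k-1$. Otherwise choose $\gamma_{k-1}'$ giving the same pair. The offsets then differ by at most $\eta$, and (4) at level $k-1$ completes the induction.

The number $n_k$ of types satisfies $\log_2n_2\le C\eta^{-d/2}$ and $\log_2n_k\le n_{k-1}(2\Delta/\eta+1)$. Hence
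$$\operatorname{lg}(\log_2n_k)\le\log_2n_{k-1}+\operatorname{lg}(2\Delta/\eta+1).$$
The iterates of $\operatorname{lg}$ are subadditive, so induction gives $\operatorname{lg}^{(k-2)}(\log_2n_k)\le C_1\eta^{-d/2}$ for a constant $C_1$.

Choose $\eta$ with $C_1\eta^{-d/2}=\operatorname{lg}^{(k-2)}L$. If $\eta\le1$, there are at most $2^L$ types. From each type that occurs among the $(\gamma_k,\Gamma_{k+1})$, list a member with the smallest $\beta$, and apply (4). If $\eta>1$, then $\operatorname{lg}^{(k-2)}L<C_1$, and by (3) a single tail with the smallest $\beta$ suffices. □

### C. Compressing the channel outputs

*Proposition 4:* Theorem 1 holds for ergodic sources.

*Proof.* Let $C_0=1+\log_2|\mathcal Y_2\times\dots\times\mathcal Y_K|$. We may assume that every $B_k\ge C_0$. Otherwise $\varepsilon$ is bounded below and the trivial bound $J\le KT$ suffices.

For $k\ge2$, let $L_k$ be the largest power of two not exceeding $\min_{l\ge k}B_l/C_0$. Then $L_k$ divides $L_{k+1}$. We have $\varepsilon_k\le\varepsilon_l$ for $2\le k\le l$, and changing the argument of $\varepsilon_k$ by a bounded factor changes its value by a bounded factor. Therefore $\varepsilon_k(L_k)\le C\varepsilon$.

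*Stage 1: decoders $K,\dots,2$, in this order.* Suppose decoders $k+1,\dots,K$ already have the form (2). Divide time into epochs of length $L_k$, and splice successively at $t=L_k+1,2L_k+1,\dots$ as follows.

Keep $\Gamma_{k+1}$, and replace $\gamma_k$ by its listed tail from Proposition 3 with $L=L_k$. Next choose $\gamma_{k-1}',\dots,\gamma_2'$ in turn as minimizers in Definition 2. Each $\gamma_l'$ is a function of $\Gamma_l$, and hence of $Z_l^{t-1}$. Finally choose $\gamma_1'$ to attain $W^{\Gamma_2'}(\Xi_t)$, where $\Xi_t$ is the law of $S_t$ given $Z_1^{t-1}$.

By Proposition 1, the cost from $t$ onwards was at least $\mathbb E\,W^{\Gamma_2}(\Xi_t)$ and is now $\mathbb E\,W^{\Gamma_2'}(\Xi_t)$. So a splice adds at most $CL_k\varepsilon_k(L_k)$ to $J$. There are at most $T/L_k$ splices, which together add at most $C\varepsilon T$.

Let $M_{k,t}$ consist of the list index chosen at the start of the current epoch and the values of $Z_k$ seen since then. This takes at most $C_0L_k\le B_k$ bits. The list is determined by the value of $\bar M_{k+1}$ at the start of the epoch. That value can be recovered from $\bar M_{k+1,t}$, because each epoch lies inside one epoch of every decoder further out. Thus $\bar M_{k,t}$ determines the current decoding rule, and $(\bar M_{k,t},Z_{k,t})$ determines $M_{k,t+1}$. Decoder $k$ now has the form (2), and splices at lower levels do not alter it.

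*Stage 2: decoder 1.* Splice successively at $t=2,3,\dots$, keeping $\Gamma_2$. The statistic $M_{1,t}$ will be an index in the list that Proposition 2 gives for $\Gamma_2$ and $B=B_1$. This list is determined by $\bar M_{2,t}$.

Just before the splice at $t$, all tails are functions of $(\bar M_{1,t-1},Z_{1,t-1})$. Let $\xi\in\mathcal D$ be the law of $S_t$ given this pair. The cost from $t$ onwards is at least $\mathbb E\,W^{\Gamma_2}(\xi)$. Replace $\gamma_1$ by the best listed tail for $\xi$. This adds at most $C\varepsilon_1(B_1)$, and the new index is a function of the same pair.

All decoders now have the form (2), and Proposition 1(c) supplies the encoder. □

### D. Dropping ergodicity

*Proof of Theorem 1.* As before, we may assume that every $B_k$ exceeds a large constant, so that $\varepsilon\le1/2$.

Partition the recurrent states into cyclic classes. The source moves from class to class deterministically, and independent copies started in the same class meet in finite expected time. Define $\tau$ using only such pairs. Sections II-A to II-C then apply to a source started in a known class. At time $t$, replace $\mathcal D$ by the convex hull of the rows indexed by the class occupied at time $t-1$, which has dimension at most $d$.

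Let $k^*$ be the largest $k$ for which the law of $Z_{k,t}$ depends on the channel input, or $0$ if there is none. A decoder $k>k^*$ sees data independent of the source under every strategy. So one fixed reproduction sequence is optimal for it against all encoders. Fix these decoders, which then need no memory. If $k^*=0$, we are done.

Otherwise use a preamble that ends just before a fixed time $t_0\le C\log(1/\varepsilon)$. The encoder first waits long enough for the source to be recurrent except with probability $\varepsilon$. It then sends the name of the class that will contain $S_{t_0}$. To do so it uses two inputs under which some value of $Z_{k^*}$ has different probabilities, and repeats each bit $O(\log(1/\varepsilon))$ times. Counting the occurrences of that value recovers the name except with probability $\varepsilon$.

This takes $O(\log(1/\varepsilon))=O(B_{k^*})$ states, so it can be done in $M_{k^*}$. Afterwards the name occupies $O(1)$ bits, which changes $\varepsilon_{k^*}(B_{k^*})$ by a bounded factor.

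If $T<t_0$, any strategy meets the bound. Otherwise, for a class $A$, let $a_A$ be the minimum of $\alpha^{\Gamma_1}(s)$ at time $t_0$ over all tails and all $s\in A$. By Proposition 1(a),
$$J^*\ge\sum_A\Pr(S_{t_0}\in A)\,a_A .$$
Apply Proposition 4 from the minimizing state. By Proposition 1(c) and (d), the resulting code costs at most $a_A+\Delta+C\varepsilon T$ from every state of $A$. After the preamble, run the code for the decoded class. Then
$$J\le J^*+Kt_0+\Delta+C\varepsilon T+2K\varepsilon T.\qquad\square$$

### E. Time-invariant codes

*Corollary 1:* Suppose the source is ergodic and the distortions do not depend on $t$. Then some $(B_1,\dots,B_K)$-strategy whose maps do not depend on $t$ has long-run average distortion within $C\varepsilon$ of the infimum over all strategies.

*Proof.* We may assume that $B_K$ is large. A clock of period $T_0=\lceil1/\varepsilon\rceil\le B_K^3$ then fits in half the bits of $M_K$. With the remaining memory, repeat the code of Proposition 4 for horizon $T_0$. Let $a$ be the minimum of $\alpha^{\Gamma_1}(s)$ over all tails and states for a block of $T_0$ steps. By Proposition 1, every strategy costs at least $a$ per block, while this one costs at most $a+2\Delta+C\varepsilon T_0$. □

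## III. Optimality of the sizes

We prove Theorem 2 in three steps.

1. *A writable belief.* We build a source for which the belief of decoder 1 acts as a $d$-dimensional register.
2. *Enforcing a rule.* We build distortions that force this register to follow any prescribed rule. Misreading it by $r$ costs order $r^2$.
3. *Testing the memory.* We choose a rule that makes decoder $k$ recall a bit received at a time it cannot predict.

In this section $c$, $C$ and implied constants depend only on $K$ and $d$.

### A. The source and the channel

Let $D=4d$, $\lambda=1/D$ and $F=8^K$, and let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$. A *digit* is an element of $\{0,\dots,D-1\}^d$. A *mode* is an element $\mu$ of $\{0,\dots,F-1\}$, and we put $o_\mu=(2\mu+1)e_1$. The set of *moves* is
$$\mathcal A=\{\pm(o_{\mu'}+\lambda a-\lambda o_\mu):\ \mu,\mu'\text{ modes},\ a\text{ a digit}\}.$$
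It is symmetric, has at least four elements, and lies in $[-2F,2F]^d$.

The source symbol is $S_t=(H_t,R_t)$. The component $R_t$ is independent of $(S^{t-1},H_t)$ and is uniform on the set $\mathcal R$ of tuples
$$R=(\Omega_2,\dots,\Omega_K,\nu,\zeta,G).$$
Here $\Omega_l=(\omega_l,r_{l,0},r_{l,1})\in\{0,1\}^3$, $\nu$ is a digit, $\zeta=\pm1$ and $G\in\mathcal A$.

The component $H_t$ takes the values $\pm\Lambda e_i$, where $\Lambda=4dF|\mathcal A|$. It evolves by
$$\Pr(H_{t+1}=h\mid S^t)=\frac1{2d}+\frac{\langle h,\phi(S_t)\rangle}{2\Lambda^2},\qquad \phi(H,R)=\zeta\Big(\frac{\lambda H}{1-2/|\mathcal A|}-\frac{|\mathcal A|}2G\Big).$$
Thus $\mathbb E[H_{t+1}\mid S^t]=\phi(S_t)$. The law of $H_1$ is given by the same formula with $x_0:=o_0$ in place of $\phi$.

Since $\|\phi\|_\infty\le3\Lambda/(4d)$, all transition probabilities are positive. The rows of $P$ are an injective affine function of $\phi$, whose values affinely span $\mathbb R^d$. So $P$ has rank $d+1$.

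For $v\in\mathcal A$, let $\psi_v(R)=\zeta$ if $G\ne v$, and $\psi_v(R)=-\zeta$ if $G=v$. Given $\psi_v(R)=\sigma$, the mean of $\zeta$ is $\sigma(1-2/|\mathcal A|)$ and the mean of $\zeta G$ is $-2\sigma v/|\mathcal A|$. Hence, if $H$ is independent of $R$ and has mean $x$,
$$\mathbb E[\phi(H,R)\mid\psi_v(R)=\sigma]=\sigma(\lambda x+v).\tag{5}$$
Further conditioning on $\nu$ and the $\Omega_l$ does not affect (5).

The channel input is $(z_1,\dots,z_K)$, where $z_1$ consists of a digit and a sign, and $z_l\in\{0,1\}^2$ for $l\ge2$. The outputs are $Y_k=(z_k,\dots,z_K)$.

### B. Distortions that enforce a rule

A reproduction of decoder $l\ge2$ is a triple of bits $(\hat\omega_l,b_l,\hat r_l)$. We read it as the *claim* that $\omega_l=\hat\omega_l$ and $r_{l,b_l}=\hat r_l$. The bit $b_l$ is called the *signal* of level $l$.

A reproduction of decoder 1 has two parts.

- The first is a claim. It consists of one such triple for every $l\ge2$, together with $(\hat\nu,v,\sigma)$, which asserts that $\nu=\hat\nu$ and $\psi_v(R)=\sigma$.
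- The second is an *announcement* $\hat x=\varsigma(o_\mu+\hat u)$, where $\varsigma=\pm1$, $\mu$ is a mode, and $\hat u$ lies in a finite Euclidean $\delta$-net of $[0,1]^d$. The mesh $\delta\le1/8$ is chosen last.

A *rule* specifies, for each $t$, a next mode $\mu'$ and a digit $a$ as functions of $\hat x$, $\hat\nu$ and the pairs $(\hat\omega_l,b_l)$. It may also impose tests on these data. A reproduction of decoder 1 is *legal* if it passes the tests and uses the prescribed move
$$v=\varsigma(o_{\mu'}+\lambda a-\lambda o_\mu).$$

Define the quadratic score
$$\chi(h,v,\hat x)=(1-\lambda^2)\|h-\hat x\|^2+\|\lambda h+v\|^2-\|h\|^2 .\tag{6}$$
The quadratic terms in $h$ cancel, so $\chi$ is affine in $h$. For a small constant $\theta>0$, set
$$\rho_l=\tfrac14\mathbf 1\{\text{claim false}\}\quad(l\ge2),$$
$$\rho_{1,t}=\tfrac14+\tfrac14\mathbf 1\{\text{claim false}\}+\tfrac14\mathbf 1\{\text{illegal at time }t\}+\theta\chi(H,v,\hat x).$$
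These take values in $[0,1]$ when $\theta$ is small enough.

The *register* is defined from the reproductions of decoder 1 by
$$x_t=\sigma_t(\lambda x_{t-1}+v_t).$$
It always satisfies $\|x_t\|_\infty\le4F$.

The cubes $\pm(o_\mu+[-1/8,9/8]^d)$ are pairwise disjoint. So a point $\pm(o_\mu+u)$ in one of them has a well-defined mode $\mu$ and *position* $u$. Suppose $\|\hat x_t-x_{t-1}\|\le1/8$ and the prescribed move is used. Then the announced sign and mode are those of $x_{t-1}$, and the mode and position change by
$$(\mu,u)\longmapsto(\mu',\lambda(u+a)).\tag{7}$$
The map $u\mapsto\lambda(u+a)$ sends each of $[0,1]^d$ and $[-1/8,9/8]^d$ into itself.

In a *direct strategy*, each signal $b_l$ is a function of the past values of $\omega_l$. Decoder 1 announces a nearest available point to $x_{t-1}$ and uses the prescribed move. The encoder sends $z_l=(\omega_l,r_{l,b_l})$ and $z_1=(\nu,\psi_v(R))$, and the decoders claim what they receive. All claims are then true, and by (7) every announcement is within $\delta$ of the register.

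*Definition 3:* Fix a strategy and a history $Y_1^{t-1}$. Let $\mathcal C_y$ be the set of values of $R_t$ for which all $K$ claims are true when $Y_{1,t}=y$. The history is *regular* if these sets cover $\mathcal R$. A *fault* $\mathcal F_t$ occurs if the history is irregular or some claim at time $t$ is false. Put
$$\ell_t=\mathbf 1_{\mathcal F_t}+\mathbf 1\{\text{illegal at time }t\}+\|x_{t-1}-\hat x_t\|^2 .$$

Each claim of decoder 1 is true on a fraction $1/|\mathcal Y_1|$ of $\mathcal R$. After a regular history, the sets $\mathcal C_y$ therefore partition $\mathcal R$, and each is exactly the truth set of the claim of decoder 1. In particular, the triples claimed by decoder 1 equal those claimed by the other decoders.

*Proposition 5:* The constant $\theta$ can be chosen, independently of the rule and of $\delta$, so that the following holds for some $c\in(0,1]$. If some direct strategy is always legal, then every strategy satisfies
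$$J-J^*\ge c\sum_{t=1}^T\mathbb E\,\ell_t-\delta^2T-2 .$$

*Proof.* Let $\bar x_t=\mathbb E[\phi(S_t)\mid Y_1^t]$ and $\bar x_0=x_0$, so that $\mathbb E[H_t\mid Y_1^{t-1}]=\bar x_{t-1}$. We first show that every function $w$ of $Y_1^t$ with $\|w\|\le1$ satisfies
$$|\mathbb E\langle H_t-\bar x_{t-1},w\rangle|\le C\Pr(\mathcal F_t),\tag{8}$$
$$|\mathbb E\langle\phi(S_t)-\sigma_t(\lambda\bar x_{t-1}+v_t),w\rangle|\le C\Pr(\mathcal F_t).\tag{9}$$
After a regular history, replace $Y_{1,t}$ in the integrands by the unique $y$ with $R_t\in\mathcal C_y$. After an irregular history, replace the integrands by zero. The new integrands have mean zero, by (5) and the independence of $R_t$ from $(H_t,Y_1^{t-1})$. Old and new integrands are bounded and differ only on $\mathcal F_t$. This proves (8) and (9).

In (9), take $w$ to be a unit vector along $\bar x_t-x_t$. This gives
$$\mathbb E\|\bar x_t-x_t\|\le\lambda\,\mathbb E\|\bar x_{t-1}-x_{t-1}\|+C\Pr(\mathcal F_t).$$
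Hence $\sum_t\mathbb E\|\bar x_t-x_t\|\le C\sum_t\Pr(\mathcal F_t)$. The score is affine in $h$, and its gradient is a bounded function of $Y_1^t$. So (8) yields
$$\sum_t\big|\mathbb E\,\chi(H_t,v_t,\hat x_t)-\mathbb E\,\chi(x_{t-1},v_t,\hat x_t)\big|\le C\sum_t\Pr(\mathcal F_t).\tag{10}$$
By (6), the scores evaluated at the register telescope:
$$\sum_t\chi(x_{t-1},v_t,\hat x_t)=(1-\lambda^2)\sum_t\|x_{t-1}-\hat x_t\|^2+\|x_T\|^2-\|x_0\|^2.\tag{11}$$

After an irregular history, some claim is false with probability at least $1/|\mathcal R|$. Therefore
$$\Pr(\mathcal F_t)\le(1+|\mathcal R|)\Pr(\text{some claim is false at time }t).$$
For small $\theta$, the error (10) multiplied by $\theta$ is at most half the expected charge for false claims. We also take $\theta\le1/(16dF^2)$, so that $\theta\|x_t\|^2\le1$. Then $J\ge T/4+c\sum_t\mathbb E\,\ell_t-1$.

A legal direct strategy has no faults. By (10) and (11), it shows that $J^*\le T/4+\delta^2T+1$. □

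The next observation says that, without a fault, decoder $l$ learns nothing about the levels inside it. Fix a strategy (2) and a time $t_0$, and condition on $S^{t_0-1}$. Define *shadow* decoders $2,\dots,K$ that start from the actual statistics at time $t_0$ and use the actual maps. At each step, generate their channel outputs in the order $l=K,\dots,2$. Given $z_{l+1},\dots,z_K$, take the first $z_l$ that makes the claim of shadow decoder $l$ true, or a fixed value if there is none.

*Proposition 6:* The statistic and signals of shadow decoder $l$ depend only on the values of $\Omega_l,\dots,\Omega_K$ from time $t_0$ onwards. Until the first fault at or after $t_0$, the shadow and actual decoders agree.

*Proof.* The first assertion holds by construction. For the second, it suffices to show that after a regular history, for fixed $z_{l+1},\dots,z_K$, the four claims of decoder $l$ partition $\{0,1\}^3$.

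Use downward induction on $l$. Choose $\Omega_{l+1},\dots,\Omega_K$ so that the outer claims belonging to $z_{l+1},\dots,z_K$ are true. By the induction hypothesis, a tuple $R$ with these components can lie in $\mathcal C_y$ only if $y$ ends in $z_{l+1},\dots,z_K$. So the four claims cover $\{0,1\}^3$. Each holds at exactly two points, so they form a partition. □

For each $k$ and $B$, we shall give a periodic rule that has a legal direct strategy for all small $\delta$, and under which every strategy (2) with $B_k\le B$ satisfies
$$\sum_{t=1}^T\mathbb E\,\ell_t\ge c\,\varepsilon_k(B)\,T-1,\tag{12}$$
with $c$ independent of $\delta$. Theorem 2 then follows from Proposition 5 by taking $\delta$ small.

### C. Testing the innermost statistic

A *loading step* prescribes $\mu'=0$ and $a=\hat\nu$, and has no tests. By (7), after $m$ consecutive loading steps with $\ell_t\le1/64$, the position satisfies
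$$\|u-\bar\nu\|_\infty\le\tfrac98\lambda^m.\tag{13}$$
Here $\bar\nu=\sum_{i=1}^m\lambda^{m+1-i}\nu_{(i)}$, and $\nu_{(i)}$ is the source digit at the $i$th of these steps. The vector $\bar\nu$ is uniform on $\{0,\lambda^m,\dots,1-\lambda^m\}^d$.

*Proposition 7:* If every step is a loading step, then (12) holds for $k=1$.

*Proof.* Every direct strategy is legal. Let $n=2^B|\mathcal Y_1|$, and let $m$ be the least integer with $D^{md}\ge2\cdot4^dn$. Fix $t>m$, and start the shadow decoders at time $t-m$.

Consider the event that $\ell_{t-m},\dots,\ell_{t-1}\le1/64$ and $\ell_t\le\lambda^{2m}/4$. On this event, (13) gives $\|\hat u_t-\bar\nu\|_\infty<2\lambda^m$. Moreover, $\bar M_{2,t}$ equals its shadow, which is independent of $\bar\nu$. Given $\bar M_{2,t}$, at most $n$ announcements are possible, and each is that close to at most $4^d$ values of $\bar\nu$. So the event has probability at most $1/2$. By Markov's inequality,
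$$\tfrac12\le64\sum_{i=t-m}^{t-1}\mathbb E\,\ell_i+4D^{2m}\,\mathbb E\,\ell_t .$$
Sum over $t$ and use $64m\le4D^{2m}$. This gives $\sum_t\mathbb E\,\ell_t\ge(T-m)/(16D^{2m})$. Since $D^{2m}=O(2^{2B/d})$, (12) follows. □

### D. Testing the other statistics

Fix $k\ge2$. It is enough to treat large $B$, since a strategy with fewer bits is also one with more bits.

Each level $l<k$ will hold a random secret, and the secrets together name a time. The secret of level $l-1$ is used to check the exponentially larger secret of level $l$. Towers of this kind are familiar from games with hierarchical information [14]. The check is the standard fingerprint test for equality [15], and the final entropy bound is the standard one for the index problem [16].

*Stage 1: The rule*

Call a size *admissible* at level 1 if it equals $(p+1)^d$ for a positive integer $p\equiv1\pmod D$. At a level $l\ge2$, the admissible sizes are $2,4,8,\dots$.

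For $l=k-2,\dots,1$, let $N_l$ be the least admissible size that is at least $8\log_2N_{l+1}$, reading $4B$ for $N_{k-1}$ in this recursion. Then let $N_{k-1}$ be the least admissible size for which $L:=N_1\cdots N_{k-1}\ge2B$. Consecutive admissible sizes have bounded ratio. So, for large $B$,
$$2B\le L=O(B),\qquad N_1=(p+1)^d=O(\operatorname{lg}^{(k-2)}B),\tag{14}$$
and $N_{l-1}\ge8\log_2N_l$ for $2\le l<k$.

The *labels* of level 1 are $\mathcal I_1=\{0,\dots,p\}^d$. For $2\le l<k$, the labels of level $l$ are $\mathcal I_l=\mathbb F_2^{\log_2N_l}$. Choose maps $q_l:\mathcal I_{l-1}\to\mathcal I_l$ such that
$$\#\{i:q_l(i)\cdot w=1\}\ge N_{l-1}/4\quad\text{for every nonzero }w\in\mathcal I_l.\tag{15}$$
They exist because, by Hoeffding's inequality, a random map fails with probability at most $N_le^{-N_{l-1}/8}<1$.

The *reading* of an announcement is the point $j\in\mathcal I_1$ nearest to $p\hat u$, with ties broken in a fixed way. A *holding step* prescribes the digit $a(j)=-j\bmod D$. Put
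$$\Phi(j)=\frac{j+p\,a(j)}D .$$
In each coordinate, $\Phi$ fixes $0$ and $p$ and acts on $\{1,\dots,p-1\}$ as multiplication by $D^{-1}$ modulo $p$. Hence $\Phi$ permutes $\mathcal I_1$.

Suppose that announcements are within $1/(8p)$ of the register and that prescribed moves are used. By (7), the position $u'$ after a holding step with reading $j$ satisfies
$$\|pu'-\Phi(j)\|_\infty=\lambda\|pu-j\|_\infty\le5/32.\tag{16}$$
So the next reading is $\Phi(j)$.

A *1-sweep* consists of $N_1$ consecutive steps, labeled by $\mathcal I_1$. An *$l$-sweep* consists of $N_l$ consecutive $(l-1)$-sweeps, labeled by $\mathcal I_l$. A step of an $l$-sweep thus has labels $(i_l,\dots,i_1)$.

Let $m$ be the least integer with $D^m\ge16p$. One period of the rule consists of the following parts, in order.

1. There are $m$ loading steps. All later steps of the period are holding steps.
2. For each $l=2,\dots,k-1$ in turn, there is a *phase $l$* made of $\log_2N_l$ consecutive $(l-1)$-sweeps.
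3. There is one $(k-1)$-sweep, called the *write sweep*.
4. There is one more $(k-1)$-sweep, called the *read sweep*.

The period has length at most $m+kL=O(B)$.

The secret $I_1$ is the reading at the first holding step. For $2\le l<k$, the $n$th bit of the secret $I_l\in\mathcal I_l$ is the value of $\omega_l$ at the first step of the $n$th $(l-1)$-sweep of phase $l$.

Define the signal of level 1 as $\mathbf 1\{j=\Phi^{t'}(i_1)\}$, where $j$ is the current reading and $t'$ counts the earlier holding steps of the period. Level $l$ *selects* the label $i$ in an $l$-sweep if its signal equals $\mathbf 1\{i_l=i\}$ throughout that sweep. A step is *marked* for an $l$-sweep if the signals of levels $1,\dots,l$ all equal 1 there.

The mode holds bits $\pi_2,\dots,\pi_k$, which are zero after loading. They are updated as follows, using the values claimed by decoder 1.

- At a marked step of the $n$th $(l-1)$-sweep of phase $l$, add to $\pi_l$ the product of the $n$th bits of $q_l(i_{l-1})$ and $I_l$, modulo 2.
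- At a marked step of the write sweep, set $\pi_k=\omega_k$.

The tests are as follows.

- **(T1)** In every $l$-sweep with $2\le l<k$, level $l$ selects some label.
- **(T2)** At a marked step of such a sweep, $q_l(i_{l-1})\cdot i_l=\pi_l$.
- **(T3)** At a marked step of the read sweep, $b_k=\pi_k$.

The labels are functions of $t$ and need no storage. Test (T1) needs two bits per level: the previous signal, and whether a 1 has already occurred in the sweep. One more bit holds the current bit of $I_l$ during phase $l$. With the $\pi_l$, this is at most $3K$ bits, so $F=8^K$ modes suffice.

*Stage 2: A legal direct strategy*

Consider a period with no faults, in which announcements are within $1/(8p)$ of the register and prescribed moves are used. By (7), the mode is carried correctly from step to step. By (16) and the injectivity of $\Phi$, level 1 selects $I_1$ in every 1-sweep.

Suppose also that levels $2,\dots,l-1$ always select their own secrets. Then every $(l-1)$-sweep has exactly one marked step, with labels $(I_{l-1},\dots,I_1)$. If $l<k$, then from the end of phase $l$ onwards,
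$$\pi_l=q_l(I_{l-1})\cdot I_l .\tag{17}$$

Take $\delta\le1/(8p)$. Let each level $l$ with $2\le l<k$ select $I_l$ in every $l$-sweep. This is possible because all $l$-sweeps come after phase $l$. During the read sweep, let level $k$ signal, in order, the $L$ values of $\omega_k$ from the write sweep. Set all other signals of levels $2,\dots,K$ to zero. This direct strategy passes every test.

*Stage 3: Failure of small memory*

*Proposition 8:* Under this rule, every strategy (2) with $B_k\le B$ satisfies (12).

*Proof.* Call a period *clean* if $\ell_t\le1/(8p)^2$ at all of its steps. Fix a period, condition on the source before it, and start the shadow decoders at its first step.

For each $i\in\mathcal I_1$, at least $(D^m/(16p))^d$ values of the loaded vector $\bar\nu$ satisfy $\|p\bar\nu-i\|_\infty\le1/8$. Keep equally many of them for each $i$, and at least this many. The event that $\bar\nu$ takes a kept value has probability at least $16^{-d}$. Condition on this event too.

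The corresponding index $i$ is now uniform on $\mathcal I_1$ and independent of all the $\Omega_l$. By (13), in a clean period the first announcement after loading satisfies $\|p\hat u-i\|_\infty<3/8$. So in a clean period $i$ is the secret of level 1. We write $I_1$ for this index in the rest of the proof.

For $2\le l<k$, let $E_l$ be the event that shadow decoder $l$ selects $I_l$ in every $l$-sweep. Put
$$\kappa_1=\Pr(\text{the period is not clean}),\qquad\kappa_l=\kappa_{l-1}+\Pr(E_l^c).$$
On $E_l^c$, look at the first $l$-sweep in which the shadow does not select $I_l$. Let $E_l'\subset E_l^c$ be the event that it either selects no label there, or selects a label $i$ with $q_l(I_{l-1})\cdot(i+I_l)=1$.

By Proposition 6, the uniform variable $I_{l-1}$ is independent of the pair formed by $I_l$ and the shadow signals of level $l$. Hence (15) gives $\Pr(E_l')\ge\Pr(E_l^c)/4$. On the other hand, if the period is clean and $E_2,\dots,E_{l-1}$ hold, then (T1), (T2) and (17) exclude $E_l'$. Thus $\Pr(E_l^c)\le4\kappa_{l-1}$, and so
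$$\kappa_{k-1}\le5^{k-2}\kappa_1.\tag{18}$$

Let $\eta_n$ be the probability that the shadow signal of level $k$ at step $n$ of the read sweep differs from $\omega_k$ at step $n$ of the write sweep. These signals are determined by three things:

- the shadow statistic $M_k$ at the start of the read sweep, which has at most $B$ bits;
- the values of $\Omega_k$ during the read sweep;
- the values of $\Omega_{k+1},\dots,\Omega_K$ during the period.

The last two are jointly independent of the $L$ uniform bits $\omega_k$ of the write sweep. Let $h_2$ be the binary entropy function. Fano's inequality and concavity give
$$L-B\le\sum_nh_2(\eta_n)\le L\,h_2\Big(\frac1L\sum_n\eta_n\Big).$$
Since $L\ge2B$ and $h_2(1/10)<1/2$, the average of the $\eta_n$ is at least $1/10$.

The step labeled $(I_{k-1},\dots,I_1)$ is uniform among the $L$ steps and independent of $\Omega_k,\dots,\Omega_K$. So the shadow signal is wrong at that step with probability at least $1/10$. By (T3), this cannot happen when the period is clean and all the $E_l$ hold. Hence $\kappa_{k-1}\ge1/10$.

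Now use (18) and remove the conditioning. Each complete period fails to be clean with probability at least $16^{-d}5^{2-k}/10$. It therefore contributes at least $c/p^2\ge cN_1^{-2/d}$ to $\sum_t\mathbb E\,\ell_t$. The period has length $O(B)$, so (14) gives (12). □

Propositions 5, 7 and 8 prove Theorem 2.

## IV. Conclusion

The belief statistics of [1] can be replaced by finite ones of horizon-independent size, for any number of receivers and without degradedness. We found the exact worst-case order of the resulting loss. It decays exponentially in the memory of the first decoder and as $B^{-1-2/d}$ in the memory of the second. From the third decoder outwards, the gain over $1/B$ is a power of an iterated logarithm.

The distortion functions in Theorem 2 depend on the memory size. The best decay rate for one fixed time-invariant distortion measure is not determined here.
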